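# A Short Proof of the Approximation Guarantee for the Minimum Covariance Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xie showed that quadratic-form selection approximates the minimum covariance determinant (MCD) objective in dimension $d$ within the factor $(1+\delta)t/(t-d)$. Here $t$ is the length of the enumerated tuples and $1+\delta$ is the ratio of a grid of weights. Their proof obtains a good tuple from a determinant-weighted probability distribution. We give a short deterministic proof of the same theorem, with the same algorithm, ratio, and bit complexity. We assign a grid weight to each point of an optimal subset and take a tuple of maximum determinant. One exchange inequality then replaces the entire probabilistic analysis.

**Keywords.** Minimum covariance determinant, approximation algorithms, exchange argument, D-optimal design.

## 1 Introduction

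### 1.1 Problem formulation

An instance consists of points $v_1,\dots,v_n\in\mathbb Q^d$, with $d\ge1$, and an integer $1\le h\le n$. Call $S\subseteq[n]$ feasible if $|S|=h$, and for such a set write

$$
\bar v_S=\frac1h\sum_{i\in S}v_i,\qquad C_S=\frac1h\sum_{i\in S}(v_i-\bar v_S)(v_i-\bar v_S)^\top,\qquad v(S)=\sqrt[d]{\det(C_S)}.
$$

The MCD problem asks for

$$
v^\star=\min\{v(S):S\subseteq[n],\ |S|=h\}.
$$

### 1.2 Applications

The mean and covariance of an optimal subset are standard outlier-resistant estimates of location and scatter [1]. Wang and Xie [2] also use them to shape conformal prediction regions. We are concerned with their main approximation result [2, Theorem 1], restated as Theorem 1 below.

### 1.3 Relevant literature

To our knowledge, the proof in [2] is the only earlier proof of Theorem 1. Most of it establishes that a suitable auxiliary matrix exists [2, Lemma 2], by adapting the leveraged volume sampling of Dereziński et al. [3]. It samples indices by leverage and computes expected principal minors using the Cauchy–Binet formula and an expansion over pairs of permutations. It then changes the measure to bound an expected inverse trace. A further argument in the semidefinite order moves the weights to the grid.

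We use instead a known property of designs of maximum determinant, stated as Lemma 1. It appears in the local search analyses of Madan et al. [4] and Bhaskara et al. [5, Lemma 3.4]. We prove it in full, by a computation close to that of Fampa and Lee [6, Lemma 8]. In matrix subset selection, maximum volume and volume sampling are known to give the same Frobenius-norm bound; see Kozyrev and Osinsky [7, Section 1.3].

We retain two ideas from [2]. The weights approximate reciprocal leverages, and the final estimate combines the arithmetic–geometric mean inequality with Maclaurin's inequality. The routine arguments for $v^\star=0$ and for the running time also follow [2]. No result of [2] is assumed.

### 1.4 Summary of contributions

Our contribution is a proof that is simpler in two respects.

1. The auxiliary matrix comes from a single extremal choice, analyzed with the rank-one determinant formula. This removes the sampling, the expected minors, and the change of measure.

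2. The weights are placed on the grid before the tuple is chosen. The matrix we analyze is therefore one that the algorithm examines, and no matrix perturbation argument is needed.

**Organization.** Section 2 states the algorithm and proves its guarantee. Section 3 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $r=d+1$. The norm is Euclidean, and $\preceq$ is the semidefinite order.

## 2 Approximation by quadratic-form selection

Put $z_i=(v_i^\top,1)^\top\in\mathbb Q^r$ and $Z_S=\sum_{i\in S}z_iz_i^\top$. For feasible $S$, a Schur complement gives

$$
\det(Z_S/h)=\det\begin{pmatrix}C_S+\bar v_S\bar v_S^\top&\bar v_S\\ \bar v_S^\top&1\end{pmatrix}=\det(C_S).\tag{1}
$$

### 2.1 The case $v^\star=0$

For $T\subseteq[n]$, let $H_T$ be the set of indices $i$ such that $v_i$ lies in the affine hull of $\{v_j:j\in T\}$. An equivalent condition is $z_i\in\operatorname{span}\{z_j:j\in T\}$.

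**Proposition 1** (Zero objective value)**.** *If $h\le d$, every feasible set has value zero. If $h>d$, a feasible set $S$ has value zero if and only if $S\subseteq H_T$ for some $T$ with $|T|=d$.*

*Proof.* By (1), $v(S)=0$ exactly when $\{z_i:i\in S\}$ has rank at most $d$. This holds if $h\le d$, or if $S\subseteq H_T$ with $|T|=d$. Conversely, if the rank is at most $d<h$, some $d$ indices of $S$ give the same span, and we take them as $T$. □

### 2.2 The case $v^\star>0$

For a positive definite $r\times r$ matrix $A$, define the costs $q_i(A)=z_i^\top A^{-1}z_i$. Let $S(A)$ consist of the $h$ cheapest indices, with smaller indices preferred in ties. Given $\delta>0$, let $K$ be the least nonnegative integer with $(1+\delta)^K\ge h$, and put

$$
\mathcal G_\delta=\{1,\,1+\delta,\,\dots,\,(1+\delta)^K\}.
$$

**Algorithm 1** Quadratic-form selection [2]

**Require:** An MCD instance, an integer $t\ge d+1$, and a rational $\delta\in(0,1]$.

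1. If $h\le d$, return $[h]$.
2. Examine the sets $T\subseteq[n]$ of size $d$. If one has $|H_T|\ge h$, return the first $h$ indices of $H_T$.
3. For all $(i_1,\dots,i_t)\in[n]^t$ and $(g_1,\dots,g_t)\in\mathcal G_\delta^t$, form $A=\sum_{j=1}^t g_jz_{i_j}z_{i_j}^\top$. If $A\succ0$, record $S(A)$.
4. Among $[h]$ and the recorded sets, return the first that minimizes $\det(C_S)$.

In [2], the matrix $A$ carries an additional factor $r/t$. We omit it because positive scaling does not change $S(A)$.

**Theorem 1** (Wang and Xie [2])**.** *The output $S_{\rm alg}$ of Algorithm 1 is feasible and satisfies*

$$
v(S_{\rm alg})\le(1+\delta)\frac{t}{t-d}\,v^\star.\tag{2}
$$

*In particular, it is optimal if $v^\star=0$. If $h>d$ and the points, $h$, and $\delta$ have total binary encoding length $B$, the number of bit operations is at most*

$$
\left[\binom nd+\big(n(K+1)\big)^t\right]\operatorname{poly}(B,t,K).\tag{3}
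$$

### 2.3 Proof of Theorem 1

We begin with the exchange inequality. It uses only the formula $\det(M\pm ww^\top)=\det(M)(1\pm w^\top M^{-1}w)$ for invertible $M$.

**Lemma 1** (Exchange bound)**.** *Let $W$ be a finite set spanning $\mathbb R^r$, and let $t\ge r$. Choose $w_1,\dots,w_t\in W$, allowing repetitions, to maximize the determinant of $A=\sum_{j=1}^tw_jw_j^\top$. Then $A\succ0$ and*

$$
w^\top A^{-1}w\le\frac{r}{t+1-r},\qquad\forall\,w\in W.
$$

*Proof.* Some tuple contains a basis, so the maximum is positive and $A\succ0$. Put $w_0=w$ and $N=\sum_{j=0}^tw_jw_j^\top$. Deleting any one of these $t+1$ vectors leaves an admissible tuple. Since $\sum_{j=0}^tw_j^\top N^{-1}w_j=\operatorname{tr}(N^{-1}N)=r$, maximality gives

$$
(t+1)\det(A)\ge\sum_{j=0}^t\det(N-w_jw_j^\top)=(t+1-r)\det(N).
$$

Now substitute $\det(N)=\det(A)(1+w^\top A^{-1}w)$. □

We also need the following case of Maclaurin's inequality [8, Theorem 52]. If $\lambda_1,\dots,\lambda_r>0$ have arithmetic mean $a$, then

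$$
\frac1r\sum_{k=1}^r\prod_{l\ne k}\lambda_l\le a^{r-1}.\tag{4}
$$

For completeness, here is the usual argument. If, say, $\lambda_1<a<\lambda_2$, replace this pair by $a$ and $\lambda_1+\lambda_2-a$. The pair keeps its sum and its product grows, so the left side does not decrease. After at most $r$ replacements all entries equal $a$, and equality holds.

*Proof of Theorem 1.* If $v^\star=0$, Proposition 1 shows that line 1 or line 2 returns a set of value zero. Otherwise the algorithm reaches line 3. Let $P$ be an optimal set, so that $C_P\succ0$.

**Step 1. Weights.** The change of coordinates $v\mapsto C_P^{-1/2}(v-\bar v_P)$ replaces each $z_i$ by $Lz_i$ and each $A$ by $LAL^\top$, for one invertible matrix $L$. It preserves all costs and divides all objective values by $v^\star$. In proving (2), we may therefore assume that $\bar v_P=0$ and $C_P=I_d$. Then

$$
v^\star=1,\qquad Z_P=hI_r,\qquad\sum_{i\in P}\|z_i\|^2=hr.
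$$

For $i\in P$ we have $1\le\|z_i\|^2\le h$, because the last coordinate of $z_i$ is one and $z_iz_i^\top\preceq hI_r$. Thus $h/\|z_i\|^2\in[1,h]$. Rounding this number up to the grid gives $\gamma_i\in\mathcal G_\delta$ with

$$
h\le\gamma_i\|z_i\|^2\le(1+\delta)h.\tag{5}
$$

**Step 2. The tuple.** Apply Lemma 1 to the spanning set $W=\{\sqrt{\gamma_i}\,z_i:i\in P\}$. The resulting matrix $A$ occurs in line 3, and $\gamma_iq_i(A)\le r/(t-d)$ for every $i\in P$. By (5), we have $\operatorname{tr}(A)\le(1+\delta)ht$ and

$$
h\operatorname{tr}(A^{-1})=\sum_{i\in P}q_i(A)\le\frac r{t-d}\sum_{i\in P}\frac{\|z_i\|^2}{h}=\frac{r^2}{t-d}.
$$

Hence $a=\operatorname{tr}(A)/r$ and $b=\operatorname{tr}(A^{-1})/r$ satisfy $ab\le(1+\delta)t/(t-d)$.

**Step 3. The selected set.** The set $S=S(A)$ costs no more than $P$, so

$$
\operatorname{tr}(A^{-1}Z_S/h)=\frac1h\sum_{i\in S}q_i(A)\le\frac1h\sum_{i\in P}q_i(A)=rb.
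$$

The matrix $A^{-1}Z_S/h$ is similar to $A^{-1/2}Z_SA^{-1/2}/h\succeq0$. By the arithmetic–geometric mean inequality, its determinant is at most $b^r=b^{d+1}$. Applied to the eigenvalues of $A$, inequality (4) reads $b\det(A)\le a^d$. With (1), these bounds give

$$
v(S)^d=\det(A)\det(A^{-1}Z_S/h)\le\det(A)\,b^{d+1}\le(ab)^d.
$$

Thus $v(S_{\rm alg})\le v(S)\le ab$, which proves (2).

**Step 4. Bit complexity.** The algorithm runs on the original rational data. We have $n,d\le B$, and each grid value has $O((K+1)B)$ bits. Each of the $\binom nd$ sets in line 2 needs $n+1$ rank computations. Each of the $(n(K+1))^t$ tuples in line 3 needs the test $\det(A)>0$, at most one inversion, the evaluation and sorting of $n$ costs, and one covariance determinant. All matrices involved have encoding length $\operatorname{poly}(B,t,K)$. Gaussian elimination computes ranks, determinants, and inverses of rational matrices in polynomial time [9, Section 3.3]. This proves (3). □

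### 2.4 Accuracy and implementation

For rational $\varepsilon\in(0,1]$, the parameters $\delta=\varepsilon/2$ and $t=d+\lceil2d/\varepsilon\rceil$ of [2] make the ratio in (2) at most $(1+\varepsilon/2)^2\le e^\varepsilon$. They give $t=O(d/\varepsilon)$ and $K=O(1+\varepsilon^{-1}\log h)$ in (3). The change of coordinates and the determinant maximization belong only to the analysis, so neither has to be implemented.

## 3 Conclusion and research directions

The guarantee for quadratic-form selection is already met by a tuple of maximum determinant among the suitably weighted points of an optimal subset. The proof of Lemma 1 compares this tuple only with its single-entry replacements. Thus every spanning tuple from $W$ that no such replacement improves also meets the guarantee. It would be interesting to know whether this freedom can be used to shorten the enumeration.
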